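# Sharp Limits on Computable Bounds for the Peak Marginal Utility of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal utility of information (MUI) of Allen, Stacey and Bar-Yam bounds how much a short description can tell about the components of a system. It is computed from the joint entropies using only two axioms, so one may hope to tighten it. We determine how much can be gained at its peak, the largest utility per bit, for systems of $N$ components of unit scale. Compared with the best valid bound that depends only on the entropies, the MUI is too large by a factor of at most $N/2$ on parity-check systems, and at most $N$ on limits of arbitrary Shannon systems. For every fixed large $N$, any algorithm that outputs valid upper bounds on the peak loses, in the worst case, factors of at least $N/2-O(\log N)$ and $N-O(\sqrt{N\log N})$ on these two classes. The proof combines a theorem of Chen with a new construction, in which logarithmically many extra components enforce a list of dependencies and independences among variables outside the system.

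## I. Introduction

### A. Overview

When the parts of a system are interdependent, one bit can describe many of them at once. Allen, Stacey and Bar-Yam [1] turned this observation into an index of structure. They ask how much a descriptor holding $y$ bits about a system can convey about its components, counted one at a time. The derivative of the answer is the marginal utility of information. Its value at $y=0$ measures the largest scale at which the system can be described.

The optimization in [1] ranges over all descriptors consistent with monotonicity and strong subadditivity. Shannon entropy obeys further laws [2], so the resulting linear program is only an upper bound. One could add more information inequalities to the program, or replace it with a different algorithm. How much more accurate can the index become?

We show that, for the peak value and in the worst case, the leading term cannot improve. The obstruction appears already for systems of parity checks of fair bits, and for a fixed number of components. Given all the joint entropies of such a system, no algorithm can tell which of the following holds:

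- Some system with these entropies has information common to all but $O(\log N)$ of its $N$ components.
- In every system with these entropies, each bit of a descriptor has utility at most two.

Here and below, entropies may be realized as limits of rates.

Undecidability itself comes from recent work of Chen [3, 4]. In that work a few linear statistics of many variables are prescribed, and the objective can be designed freely. In our problem the objective is fixed, all $2^N-1$ entropies are given, and only the descriptor is free. We must therefore place a computation inside a system without letting its outcome affect any entropy of the system. This is our main construction.

Section II fixes the classes of systems. Section III defines attainable utility and bounds the error of the MUI. Section IV presents the construction, and Section V states the lower bounds. Section VI discusses earlier work and limitations. Proofs are in the appendices.

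### B. List of key concepts

- *Descriptor:* An additional variable that carries information about a system.
- *Attainable utility:* The greatest utility of a descriptor over all probabilistic realizations of the given entropies. It is the best bound that structure alone can justify.
- *Bounding procedure:* An algorithm that reads the entropies and outputs valid upper bounds on the attainable utility per bit.
- *Hidden conditions:* Dependencies and independences among variables that are absent from a system, but can be reconstructed from any realization of it.

## II. Information

As in [1], a *system* is a finite set $A$ of components with a monotone, strongly subadditive function $H$ on its subsets. We take $H(\emptyset)=0$, give every component unit scale, and write $N=|A|$. Conditional and mutual information are defined from $H$ as usual. We say that $Y$ *contains* $X$ if $H(X|Y)=0$.

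We use two classes of systems.

- *Almost entropic:* $H$ is a limit of joint entropy functions of finite random variables. These functions form a closed convex cone [5].
- *Linear:* $H$ is a positive rational multiple of the entropy function of lists of parity checks of independent fair bits. Equivalently, it is such a multiple of the rank function of a family of binary vector spaces.

Linear systems are almost entropic. Both classes are closed under sums and positive rational multiples, under deleting components, and under naming a tuple of components as a new component. We may also add a *fresh* component, independent of all others, of any size (any rational size in the linear class).

## III. Utility

### A. Definitions

A descriptor is the new component $d$ of a system on $A\cup\{d\}$ that extends $H$. Its utility is
$$u=\sum_{a\in A}I(d;a).$$
The maximal utility $U(y)$ of [1] is the largest $u$ subject to $I(d;A)\le y$, and the MUI is $M=U'$.

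For almost entropic $H$, define the *attainable utility* $U^*(y)$ as the supremum of the same quantity over almost entropic extensions. This function is concave, because those extensions form a convex set. Its initial slope
$$M^*(0)=\sup_{y>0}U^*(y)/y$$
is the *attainable peak*. It is the least $\lambda$ for which the entropies force $u\le\lambda I(d;A)$. We write $M(0)$ for the initial slope of $U$.

### B. Simple examples

For an integer $s\ge n-1$, consider the function
$$h_s(V)=s|V|-\binom{|V|}{2} \tag{1}$$
on $n$ components $a_1,\dots,a_n$. It has very different realizations.

- **Example A: Pairwise bits.** Each pair $a_i,a_j$ shares its own fair bit $\beta_{ij}$. This linear system has function $h_{n-1}$.

- **Example B: Pairwise correlations.** For each pair $i<j$, toss $m=n^2$ fair bits. Give their AND to $a_i$ and their OR to $a_j$. These two variables have the same entropy $\alpha$ and a mutual information $\iota>0$. Divide the entropy function by $\iota$ and give each component some fresh information. This realizes $h_s$, as an almost entropic system, for any integer $s\ge(n-1)\alpha/\iota$.

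- **Example C: A common bit.** Comparing increments shows that
$$h_s(V)=\sum_{j=1}^{n-1}\min(|V|,j)+(s-n+1)|V|.$$
Up to scale, the $j$th term is realized by $n$ evaluations of a random polynomial of degree less than $j$ over a large field of characteristic two. The system is therefore linear. The term $j=1$ is one bit held by all $n$ components.

Example C has a descriptor with utility $n$ per bit. In examples A and B, the utility per bit is at most $2$ and $1+1/n$ respectively (Lemma 9). The function (1) does not distinguish between the three examples. We will add components that exclude example C exactly when a given program runs forever.

### C. Accuracy of the marginal utility of information

**Theorem 1.** *Every almost entropic system satisfies $U^*\le U\le NU^*$. Every linear system with $N\ge2$ satisfies $U\le\frac N2U^*$. The same inequalities hold between $M^*(0)$ and $M(0)$.*

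The proof is in Appendix B.

## IV. Hidden conditions

A *specification* consists of a finite set $Z$ of components, a subset $B\subset Z$ called the *core*, an integer-valued information function $h$ on $B$, and a list of conditions. Each condition has one of the forms
$$H(z)=b,\qquad I(z_1;z_2)=0,\qquad H(z|z_1,z_2)=0, \tag{2}$$
where $b$ is an integer and the components are distinct. The *size* $q$ is the number of components plus the number of conditions. A *solution* is an almost entropic system on $Z$ that equals $h$ on $B$ and meets the conditions.

A specification may have many solutions, with different entropies. The next theorem replaces it by a single system.

**Theorem 2.** *Take a specification of size $q$, and integers $K\ge1$, $k\ge2$ and $r$ with $\binom r{\lfloor r/2\rfloor}\ge3q+3$. Suppose some solution has $H(Z)\le K$. From the specification and these integers, one can compute an integer-valued almost entropic system $A$, consisting of $B$ and $4rk$ helper components, with the following properties.*

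1. *Completeness: Suppose a solution with $H(Z)\le K$ has an almost entropic extension by a descriptor $d$ with $H(d|B)=0$. Then $A$ has an almost entropic extension with the same values on subsets of $B\cup\{d\}$. If the first extension is linear, so is the second.*
2. *Soundness: For every almost entropic extension of $A$ by $d$, some solution has an almost entropic extension with the same values on subsets of $B\cup\{d\}$.*
3. *Low utility of helpers: Every descriptor satisfies*
$$\sum_{a\in A\setminus B}I(d;a)\le\frac{k}{k-1}\big(I(d;A)-I(d;B)\big).$$

With $k=2$, only $O(\log q)$ helpers are needed. The proof, in Appendix C, has three steps. We first pad the variables so that the conditions can be read from pairs of known size. We then distribute shares so that any set of share holders sees nothing, one variable, one such pair, or everything. Finally we split the holders to make them nearly independent.

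## V. Limits of computable indices

Fix $N$ and one of the two classes. A *bounding procedure* is an algorithm that receives a nonzero integer-valued system from the class and outputs rational numbers, each at least $M^*(0)$. It may run forever and keep improving its answer. Its *ratio* is the supremum, over all inputs, of the infimum of its outputs divided by $M^*(0)$.

**Theorem 3.** *There are constants $c$ and $N_0$ such that the following hold for each $N\ge N_0$.*

*(a) For every bounding procedure on linear systems, there is an input with $M^*(0)\le2$ on which every output is at least $N-c\log N$.*

*(b) For every bounding procedure on almost entropic systems, there is an input with $M^*(0)\le1+c\sqrt{(\log N)/N}$ on which every output is at least $N-c\sqrt{N\log N}$.*

The proof is in Appendix D. Together, Theorems 1 and 3 determine the best ratio to leading order.

| Class | Ratio of the MUI | Ratio of any bounding procedure |
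|---|---|---|
| Linear | at most $N/2$ | at least $N/2-O(\log N)$ |
| Almost entropic | at most $N$ | at least $N-O(\sqrt{N\log N})$ |

Since $N$ is fixed in Theorem 3, it also covers improvements chosen separately for each $N$.

**Corollary 4.** *Fix $N\ge N_0$. Add to the program defining $U$ any finite list of rational linear inequalities valid for the entropies of $N+1$ random variables, and call the new optimum $\tilde U$. Then there are a linear system and $y_0>0$ such that*
$$\tilde U(y)\ge(N-c\log N)\,y,\qquad U^*(y)\le2y\qquad(0\le y\le y_0).$$

*Proof.* We have $U^*\le\tilde U\le U$. The function $\tilde U$ is piecewise linear, and parametric linear programming computes its initial slope. This is a bounding procedure, so Theorem 3(a) applies. ∎

## VI. Discussion

### A. Distributions versus structure

For a fixed distribution, mutual information need not be extractable as a common variable [6]. The possible descriptors of a fixed pair are studied in [7, 8]. James and Crutchfield [9] used examples A and C with $n=3$ to show that entropies can miss the organization of a system.

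Our comparison gives an index the benefit of this ambiguity, because $U^*$ is optimized over all realizations. The loss in Theorem 3 concerns bounds that do follow from the entropies but that a given procedure never finds.

### B. Information inequalities and undecidability

Matúš [10] showed that no finite list of linear inequalities describes entropy. Li [11] and Kühne and Yashfe [12] proved undecidability for conditional inequalities and representability problems. Yashfe [13] did so for recognizing almost entropic vectors. Chen proved it for unconditional inequalities in a fixed number of variables [4], and showed that linear images of the entropy cone are universal [3].

Those results do not bound the error of the MUI. Theorem 3 gives the asymptotically largest possible gap for this objective, on inputs already known to be realizable. Chen's theorem is its only source of undecidability.

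Several ingredients are borrowed:

- Selecting a program by a tangent to a parabola is from [3].
- Extracting common information from three variables is from [14]; it is also central to [13].
- Additive sharing among prescribed sets is classical secret sharing [15].
- The two-bit AND/OR distribution is a standard violation of Ingleton's inequality [16].

### C. Limitations

The lower bounds concern the peak of the curve. The useful descriptor in our construction may carry very little information, and we make no claim about computing $U^*(y)$ at a prescribed $y$. The systems in Theorem 3(b) are only shown to be limits of entropy functions. We have not estimated $N_0$. Restricted families of systems may admit much better indices.

## VII. Conclusion

The peak of the MUI can be far from the attainable peak. In the worst case, however, every bounding procedure is almost as far. The reason is that a few components can enforce an entire computation while their entropies reveal nothing about its outcome.

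## Appendix A: Operations on Systems

We use three published facts. The first two pass from random variables to almost entropic systems by taking limits.

- *Copy lemma* [2]. In an almost entropic system containing a set $B$ and a component $d$, one can replace $d$ by a component that has the same joint entropies with subsets of $B$ and is independent of everything else given $B$. The result is almost entropic.
- *Ahlswede–Körner lemma* ([14]; see [17, Lemma 2]). Given a set $S$ and a component $X$ of an almost entropic system, there is an almost entropic extension by $Y$ with $H(Y|S)=0$ and $H(V|Y)=H(V|X)$ for all $V\subset S$.
- *Chan–Yeung theorem* [18]. The almost entropic cone is the closed convex cone generated by *group systems*. In a group system, $\omega$ is uniform in a finite group $G$, and the components are the cosets $\omega G_z$ of subgroups $G_z$.

**Lemma 5.** *The following operations can be performed within the almost entropic class.*

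*(a) Conditioning. If $I(R;B)=0$, one can replace $d$ by a copy and then replace $H$ by $H(\cdot|R)$, without changing the values on subsets of $B\cup\{d\}$.*

*(b) Extraction. If any two of $X_1,X_2,X_3$ are independent given the third, one can add a component $Y$, contained in both $X_1$ and $X_2$, with $H(Y)=I(X_1;X_2)$.*

*Proof.* (a) After copying $d$ over $B$, we have $I(R;B,d)=0$. A conditional entropy function is a convex combination of entropy functions, so conditioning preserves the class.

(b) Apply the Ahlswede–Körner lemma to $S=\{X_1,X_2\}$ and $X=X_3$. For $i=1,2$,
$$H(Y)=I(X_3;X_1,X_2)=I(X_3;X_i)=I(Y;X_i).$$
Thus $X_i$ contains $Y$. Also $I(X_1;X_2|Y)=I(X_1;X_2|X_3)=0$, which gives the value of $H(Y)$. ∎

**Lemma 6.** *A system on $Z$ has the following extensions within its class.*

*(a) Sharing. For $Y\in Z$ and $k\ge1$, one can add $k$ shares of $Y$. Any $j$ shares together with $V\subset Z$ have entropy $H(V)+jH(Y)$ if $j<k$, and $H(V,Y)+(k-1)H(Y)$ if $j=k$.*

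*(b) Linked copy. One can add a copy $Z'$ and a component $L$ such that, for all $V,S\subset Z$,*
$$H(V,S')=H(V)+H(S),\qquad H(V,S',L)=H(V\cup S)+H(Z).$$

*Proof.* Both formulas are linear in $H$. By the Chan–Yeung theorem, it suffices to treat group systems and binary linear systems.

(a) The variable $Y$ is uniform. Identify its range with an abelian group, using its own vector space in the linear case. Take $k$ uniformly random summands with sum $Y$.

(b) Let $\ell$ be uniform in $G$ and independent of $\omega$, and put $z'=\ell\omega G_z$. Then $Z'$ is independent of $Z$. Given $\ell$, the components $z$ and $z'$ determine each other, so $H(V,S'|\ell)=H(V\cup S)$. The Ahlswede–Körner lemma replaces $\ell$ by a component $L$ contained in $(Z,Z')$, with the same conditional entropies. Its size is $2H(Z)-H(Z)=H(Z)$.

In the linear case, take $G$ to be the vector space of joint states and put $L=\ell$. ∎

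## Appendix B: Accuracy of the Marginal Utility of Information

*Proof of Theorem 1.* Clearly $U^*\le U$. Both functions are constant for $y\ge H(A)$, so assume $y\le H(A)$. Monotonicity gives $U(y)\le Ny$. The descriptor $d=A$ has utility at least $H(A)$, so concavity gives $U^*(y)\ge y$.

For a linear system, rescale so that the components are subspaces. Let $\kappa$ be the dimension of the span of all their pairwise intersections. For distinct $a,b$, the axioms give
$$I(d;a)+I(d;b)\le I(d;a,b)+I(a;b)\le y+\kappa.$$
The left side is also at most $2y$. Averaging over pairs,
$$U(y)\le\tfrac N2\big(y+\min(y,\kappa)\big).$$

Choose a basis of the total space whose first $\kappa$ vectors each lie in two components, and whose other vectors each lie in a component. The span of the first $\kappa$ vectors has utility at least $2\kappa$. The total space has utility at least $H(A)+\kappa$. Concavity now gives $U^*(y)\ge y+\min(y,\kappa)$. ∎

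## Appendix C: Hiding a Specification

We prove Theorem 2 through two lemmas. A *face* of a graph means the empty set, a vertex or an edge. In the forward constructions, a descriptor with $H(d|B)=0$ is carried along as one more component, which does not change $H(Z)$.

**Lemma 7.** *One can compute a graph on a set $X$ of at most $3q+3$ new components, and integers $c(J,V)$ for its faces $J$ and for $V\subset B$, with the following properties.*

*(a) Every solution with $H(Z)\le K$ extends within its class to a system with $H(X\cup B)\le7Kq$ and*
$$H(J\cup V)=c(J,V)\quad\text{for all faces }J\text{ and all }V\subset B. \tag{3}$$

*(b) For every almost entropic system on $X\cup B\cup\{d\}$ satisfying (3), some solution has an almost entropic extension with the same values on subsets of $B\cup\{d\}$.*

*Proof.* (a) Add a fresh component to bring the total entropy of the solution to exactly $K$. Form a linked copy $(Z',L)$ of the result. Add a fresh uniform string $P$ of size $p=3Kq$, called the pad. Reserve in it disjoint pieces: a piece $P_z$ of size $2K-H(z)$ for each original component $z$, and a piece of size $3K$ for each dependency condition.

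The set $X$ consists of the following components.

- The pad $P$, and $W=(Z',P)$ and $\Lambda=(L,P)$. The last two have size $p+K$.
- For each original $z$, the component $\hat z=(z',P_z)$, of size $2K$.
- For each condition $I(z_1;z_2)=0$, two components $E_1,E_2$. Here $E_j$ is $(z_j',P)$, enlarged by fresh information to size $p+K$.
- For each condition $H(z|z_1,z_2)=0$, three components $Q,D_1,D_2$. The component $Q$ consists of $P_z$, a part of $P_{z_2}$ of size $K-I(z_1;z_2)$, and enough of the condition's reserved piece to reach size $3K$. We put $D_1=(\hat z_1,Q)$ and $D_2=(D_1,\hat z_2)$.

The choice of $Q$ makes $I(D_1;\hat z_2)=K$ for every solution. Hence $H(D_1)=5K$ and $H(D_2)=6K$.

There are three kinds of edges. The first kind joins a component to one that contains it, and its entropy is that of the larger component:

| Larger component | Joined to |
|---|---|
| $W$ | $P$ and every $\hat z$ |
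| $\Lambda$ | $P$ |
| $E_j$ | $P,\ \hat z_j$ |
| $P$ | $Q$ |
| $D_1$ | $\hat z_1,\ Q$ |
| $D_2$ | $D_1,\ \hat z_2,\ \hat z$ |

The second kind records, for the corresponding conditions (2),
$$H(\hat z,P)=p+b,\qquad H(E_1,E_2)=p+2K,$$
$$H(\hat z_1,Q)=5K,\qquad H(D_1,\hat z_2)=6K.$$
All vertices, and all edges so far, are independent of $B$. For these faces and the empty face, put $c(J,V)=H(J)+h(V)$.

The third kind consists of $\{\Lambda,W\}$ and the pairs $\{\Lambda,\hat a\}$ for $a\in B$. Lemma 6(b) gives
$$H(\Lambda,W,V)=p+2K,\qquad H(\Lambda,\hat a,V)=p+K+h(V\cup\{a\}). \tag{4}$$

None of these values depends on the solution. The total entropy is at most $2K+p+2Kq\le7Kq$.

(b) Equations (3) force every containment in the table. They also give $I(\Lambda;W)=p=H(P)$, so $I(\Lambda;W|P)=0$. The components $\hat z$ therefore have the same joint entropies given $\Lambda$ as given $P$.

Given $P$, they satisfy the conditions (2):

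- A size condition holds because $H(\hat z|P)=b$.
- For an independence condition, $I(E_1;E_2|P)=0$. Hence $I(\hat z_1;\hat z_2|P)=0$.
- For a dependency condition, $(\hat z_1,Q)$ is contained in $D_1$ and has the same size, so it determines $D_1$. Likewise $(D_1,\hat z_2)$ determines $D_2$. Since $P$ contains $Q$ and $D_2$ contains $\hat z$, we get $H(\hat z|\hat z_1,\hat z_2,P)=0$.

Finally, $\Lambda$ is independent of $B$. By (4), each $a\in B$ and its counterpart $\hat a$ determine each other given $\Lambda$. Conditioning on $\Lambda$ by Lemma 5(a) gives the required solution and descriptor. ∎

**Lemma 8.** *One can compute an integer-valued function on the subsets of $B$ together with $4r$ new components, called holders, with the following properties.*

*(a) Every almost entropic or linear system satisfying (3) and $H(X\cup B)\le7Kq$ extends within its class by holders realizing this function.*

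*(b) Every almost entropic extension of this function extends further, within that class, by components $X$ satisfying (3).*

*Proof.* Arrange the holders in four rows and $r$ columns. Assign to each $x\in X$ a different set of $\lfloor r/2\rfloor$ columns. Let $C_x^j$ be the set of holders in row $j$ and those columns. For a set $T$ of holders, put
$$J(T)=\{x: C_x^j\subset T\text{ for some }j\}.$$
Call $T$ *admissible* if $J(T)$ is a face. Subsets of admissible sets are admissible.

(a) Let $\Omega$ be the tuple $(X,B)$, enlarged by fresh information to size $7Kq$. Using Lemma 6(a) repeatedly, share each $x$ separately among each of the four sets $C_x^j$. Also share $\Omega$ separately among each inadmissible set. Each holder is the tuple of the shares it receives.

For a sharing $\sigma$, let $T_\sigma$ be its set of recipients and $w_\sigma$ the size of its secret. Put
$$\mu(T)=\sum_\sigma w_\sigma|T\cap T_\sigma|-\sum_{\sigma:\,T_\sigma\subset T}w_\sigma .$$
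The sharing formula gives, for $V\subset B$,
$$H(T,V)=\mu(T)+\begin{cases}c(J(T),V)&\text{if $T$ is admissible,}\\ 7Kq&\text{otherwise.}\end{cases} \tag{5}$$
This is the required function. It does not depend on the system we started from.

(b) If $T$ is admissible, every $T_\sigma\subset T$ lies in a single row. Thus $\mu(T)$ is the sum of its values on the four rows of $T$. Moreover, the column sets are distinct and equally large, so $J(C_x^j)=\{x\}$.

Consequently, if $T$ is a union of sets $C_x^j$ from different rows whose labels form a face $J$, then
$$H(T,V)=c(J,V)+\sum\mu(C_x^j), \tag{6}$$
where the sum runs over the sets in the union.

By (6), $I(C_x^1;C_x^2)=c(\{x\},\emptyset)$, and $I(C_x^i;C_x^j|C_x^l)=0$ for distinct rows $i,j,l$. Lemma 5(b) adds a component $x$ of size $c(\{x\},\emptyset)$, contained in $C_x^1$ and $C_x^2$. For $l=3,4$,
$$H(x|C_x^l)\le I(C_x^1;C_x^2|C_x^l)=0.$$
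So all four sets contain $x$, and $H(C_x^j|x)=\mu(C_x^j)$. Do this for every $x\in X$.

Now let $J=\{x,x'\}$ be a nonempty face, allowing $x=x'$. Equation (6) gives both
$$H(J|V)\le I(C_x^1,C_{x'}^2;\,C_x^3,C_{x'}^4|V)=c(J,V)-h(V)$$
and
$$H(J,V)\ge H(C_x^1,C_{x'}^2,V)-H(C_x^1|x)-H(C_{x'}^2|x')=c(J,V).$$
This proves (3). ∎

*Proof of Theorem 2.* Replace each holder by $k$ shares. These $4rk$ shares are the helpers. Their joint entropies with $B$ are computed from (5) and Lemma 6(a). Completeness follows from Lemmas 7(a), 8(a) and 6(a). In particular, the system is almost entropic.

For soundness, let $R$ consist of the first $k-1$ shares of every holder. It is independent of $B$. Given $R$, the last shares and $B$ have the function (5). Apply Lemmas 5(a), 8(b) and 7(b) in turn.

For property 3, fix $j$ and omit the $j$th share of every holder. The remaining helpers and the tuple $B$ are mutually independent. Hence the sum of $I(d;a)$ over the remaining helpers is at most $I(d;A)-I(d;B)$. Summing over $j$ counts each helper $k-1$ times, which gives the bound. ∎

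## Appendix D: Lower Bounds for Computable Indices

We use the following special case of Chen's result [3, Lemma 3].

> Let $\mathcal D$ be a computably enumerable set of points of $[0,1)^3$ with dyadic coordinates. There are finitely many variables and integer linear forms $F_0,F_1,F_2,F_3,\Delta$ in their joint entropies with two properties. On every almost entropic system with $\Delta=0$, the vector $(F_0,\dots,F_3)$ lies in the closed cone generated by the vectors $(1,\xi)$, $\xi\in\mathcal D$. Each such generator occurs, up to a positive factor, on a binary linear system with $\Delta=0$.

Number the programs $e=1,2,\dots$ and put $t_e=2^{-e}$. Let $\mathcal D$ consist of $(t_e,t_e^2,0)$ for every $e$, and of $(t_e,t_e^2,\frac12)$ for every halting $e$. Fix the resulting variables and forms, and consider the equations
$$\Delta=0,\qquad F_0=4^e,\qquad F_1=2^e,\qquad F_2=1. \tag{7}$$

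For every $e$, these equations have a linear solution with $F_3=0$. Exhaustive search over binary linear systems, followed by rescaling, finds one. If $e$ halts, they also have a linear solution with $F_3>0$.

If $e$ does not halt, every generator satisfies
$$F_3\le2t_e^{-2}\,(F_2-2t_eF_1+t_e^2F_0),$$
because $|t_{e'}-t_e|\ge t_e/2$ for $e'\ne e$. The right side vanishes under (7). In this case every almost entropic solution of (7) has $F_3\le0$.

### 1. The specification

We first explain how to express the conditions we need in the forms (2).

*Tuples.* Include a component $o$ with $H(o)=0$. The conditions
$$H(z|z_1,z_2)=H(z_1|z,o)=H(z_2|z,o)=0$$
make $z$ equivalent to the pair $(z_1,z_2)$. Naming tuples in this way expresses dependencies with many inputs, as well as mutual independence.

*Comparisons.* To require $H(v)\le H(v')$, introduce $w$ with $I(v;w)=0$ and $H(v|v',w)=0$. These conditions imply $H(v)=H(v|w)\le H(v')$.

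Conversely, suppose $v,v'$ are subspaces with $\dim v\le\dim v'$. Choose complements $v_0,v_0'$ of $v\cap v'$ in $v,v'$, and an injective linear map $\phi:v_0\to v_0'$. Then $w=\{x+\phi x:x\in v_0\}$ satisfies both conditions.

*Linear inequalities.* Write an integer linear inequality with a sum of entropies and nonnegative constants on each side. Introduce mutually independent components, one for each term, and require each to have the size of its term. Then compare the tuples formed from the two sides. These conditions imply the inequality. Every linear system satisfying the inequality has a linear extension satisfying the conditions.

Now take the core $B=\{a_1,\dots,a_n\}$ with the function (1). Add Chen's variables and a component $\Pi$, and require (7) together with
$$H(\Pi)\le F_3. \tag{8}$$
This uses a bounded number of components and conditions. Only the integers in the size conditions depend on $e$.

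Complete the specification in one of two ways.

*Case (a).* Take $s=n-1$. Add mutually independent components $\beta_{ij}$, one for each unordered pair. Require $a_i$ to be contained in $(\Pi,(\beta_{ij})_{j\ne i})$.

*Case (b).* Take $m=n^2$ and $s$ as in example B. Add mutually independent components $\gamma_1,\dots,\gamma_m$. For each $j\le m$, add $v_{1j},\dots,v_{nj}$ such that $\gamma_j,v_{1j},\dots,v_{nj}$ are mutually independent. Require $a_i$ to be contained in $(\Pi,\gamma_j,v_{ij})$ for all $i,j$.

In both cases the size is $O(n^3)$, independently of $e$.

**Lemma 9.** *With $\Pi$ constant, example A extends to a linear system meeting the conditions of case (a), and example B extends to an almost entropic system meeting those of case (b). Conversely, every almost entropic extension of a solution with $H(\Pi)=0$ satisfies*
$$\sum_iI(d;a_i)\le\lambda I(d;B),$$
*where $\lambda=2$ in case (a) and $\lambda=1+1/n$ in case (b).*

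*Proof.* The claim about example A is immediate.

In example B, let $\gamma_j$ list the $j$th tossed bit of every pair. Fix a pair, and call its $j$th bit $g$. Define $v$ as the AND of its other $m-1$ bits if $g=1$, and as the AND of $m-1$ fresh bits if $g=0$. Define $v'$ as the OR of its other bits if $g=0$, and as the OR of $m-1$ fresh bits if $g=1$.

For either value of $g$, the variables $v,v'$ use disjoint bits, and their laws do not depend on that value. Thus $g,v,v'$ are independent. The pair's AND is $g\wedge v$, and its OR is $g\vee v'$. Let $v_{ij}$ collect the appropriate $v$ or $v'$ from every pair involving $i$. After rescaling, include in it the fresh information of $a_i$. The conditions of case (b) then hold.

For the converse, the copy lemma lets us assume $I(d;Z)=I(d;B)$.

In case (a) we use Shearer's argument. Order the components $\beta$, and write $\beta_<$ for the tuple of those preceding $\beta$. The chain rule and independence give
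$$I(d;a_i)\le\sum_{\beta\text{ involving }i}I(d;\beta|\beta_<).$$
Each $\beta$ involves two indices, so the sum over $i$ is at most $2I(d;Z)$.

In case (b), for each $j$,
$$\sum_iI(d;a_i)\le nI(d;\gamma_j)+\sum_iI(d;v_{ij}|\gamma_j)\le nI(d;\gamma_j)+I(d;Z).$$
Independence also gives $\sum_jI(d;\gamma_j)\le I(d;Z)$. Averaging over $j$ yields the factor $1+n/m=1+1/n$. ∎

### 2. Proof of Theorem 3

Take $k=2$ in case (a), and $k=\lceil\sqrt{N/\log N}\,\rceil$ in case (b). Put
$$r=\lceil c_0\log N\rceil,\qquad n=N-4rk.$$
The specification has size $O(N^3)$, so a sufficiently large constant $c_0$ meets the requirement on $r$ in Theorem 2. For large $N$ we have $n\ge k\ge2$.

For each $e$, form a solution $g_0$ from two independent parts. One is the linear solution of (7) with $F_3=0$, with $\Pi$ constant and with the auxiliary components for (7) and (8). The other is example A or B, extended as in Lemma 9. The second part does not depend on $e$, and the first can be found by search. We can therefore compute an integer $K>g_0(Z)$.

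Theorem 2 now computes an integer-valued system $H_e$ on exactly $N$ components. It is almost entropic. In case (a) it is linear, by completeness applied to $g_0$ with a constant descriptor.

*Suppose $e$ does not halt.* By (8), every solution has $H(\Pi)=0$. Soundness, Lemma 9 and property 3 show that every almost entropic extension of $H_e$ satisfies
$$u\le\lambda I(d;B)+\frac k{k-1}\big(I(d;A)-I(d;B)\big).$$
In both cases $\lambda\le k/(k-1)$. Hence
$$M^*(0)\le\frac k{k-1}. \tag{9}$$

*Suppose $e$ halts.* Take a linear solution of (7) with $F_3>0$, and a rational $\delta\in(0,1)$ with $\delta h_s(B)\le F_3$. Realize the core as the independent sum of $\delta$ times example C and $1-\delta$ times example A or B. Let $\Pi$ be the whole of the first summand, and attach the components from Lemma 9 to the second. The auxiliary components for (7) and (8) exist, because they involve only the linear part of this system.

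We obtain a solution $g_1$, together with a descriptor of size $\delta$ contained in every $a_i$. Give $g_0$ a constant descriptor. For small rational $\varepsilon>0$, the mixture $(1-\varepsilon)g_0+\varepsilon g_1$ is a solution of total entropy at most $K$. By completeness, $H_e$ has an almost entropic extension with
$$H(d)=I(d;a_i)=\varepsilon\delta>0\quad\text{for all }i.$$
Therefore
$$M^*(0)\ge n. \tag{10}$$

Now run a bounding procedure on all the systems $H_e$ in parallel. The set of $e$ for which it outputs a number below $n$ is computably enumerable. By (10), this set contains only nonhalting programs. The nonhalting programs are not computably enumerable, so the set omits one of them. On that input, (9) holds and every output is at least $n=N-4rk$. Substituting the two values of $k$ proves (a) and (b). ∎

## References

1. B. Allen, B. C. Stacey and Y. Bar-Yam, An information-theoretic formalism for multiscale structure in complex systems, arXiv:1409.4708 (2014).
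2. Z. Zhang and R. W. Yeung, On characterization of entropy function via information inequalities, *IEEE Trans. Inf. Theory* **44**, 1440 (1998).
3. R. Chen, Universal linear images of entropy and rank cones, arXiv:2612.24922 (2026).
4. R. Chen, Undecidability of bag query containment and unconditional linear information inequalities, arXiv:2612.24918 (2026).
5. Z. Zhang and R. W. Yeung, A non-Shannon-type conditional inequality of information quantities, *IEEE Trans. Inf. Theory* **43**, 1982 (1997).
6. P. Gács and J. Körner, Common information is far less than mutual information, *Probl. Control Inf. Theory* **2**, 149 (1973).
7. C. T. Li and A. El Gamal, Extended Gray–Wyner system with complementary causal side information, arXiv:1701.03207 (2017).
8. R. Matveev and A. Romashchenko, Beyond mutual information: extension profiles and shape functions of random variable pairs, arXiv:2606.23849 (2026).
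9. R. G. James and J. P. Crutchfield, Multivariate dependence beyond Shannon information, *Entropy* **19**, 531 (2017).
10. F. Matúš, Infinitely many information inequalities, *Proc. IEEE ISIT*, 41 (2007).
11. C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Trans. Inf. Theory* **69** (2023).
12. L. Kühne and G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465 (2022).
13. G. Yashfe, On the recognition problem for limits of entropy functions, arXiv:2509.06302 (2025).
14. K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, A new class of non-Shannon-type inequalities for entropies, *Commun. Inf. Syst.* **2**, 147 (2002).
15. M. Ito, A. Saito and T. Nishizeki, Secret sharing scheme realizing general access structure, *Proc. IEEE Globecom*, 99 (1987).
16. F. Matúš and M. Studený, Conditional independences among four random variables I, *Combin. Probab. Comput.* **4**, 269 (1995).
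17. T. Kaced, Equivalence of two proof techniques for non-Shannon-type inequalities, arXiv:1302.2994 (2013).
18. T. H. Chan and R. W. Yeung, On a relation between information inequalities and group theory, *IEEE Trans. Inf. Theory* **48**, 1992 (2002).
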